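# The law of the Cholesky beta continued fraction on symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassairi, Masmoudi and Regaig introduced a random continued fraction of $r\times r$ positive definite matrices. Its numerators are independent beta matrices of the second kind, and its quotients are defined by the Cholesky decomposition. They stated that its law is the matrix beta-hypergeometric distribution. We show that for $r\ge2$ this holds for the eigenvalues but not for the matrix. We then determine the limit law of the convergents, for every $r$ and all parameters $a,a',b>(r-1)/2$. It is built in $r$ steps: a beta-hypergeometric matrix is written in a conditionally Gaussian basis, whose covariance involves the same law in size $r-1$. When $b=a+a'$, we deduce an explicit stationary measure on complete isotropic flags, and all the Lyapunov exponents, for a related product of random symplectic matrices.

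*Keywords:* beta-hypergeometric distribution, Cholesky decomposition, random continued fraction, flag manifold, Lyapunov exponents.

## 1. Introduction

Two beta distributions are attached to independent gamma variables $U,V$ with a common scale and with shapes $p,q>0$. They are the law $\beta^{(1)}_{p,q}$ of $U/(U+V)$ and the law $\beta^{(2)}_{p,q}$ of $U/V$. For $a,a',b>0$, the real beta-hypergeometric distribution is
$$\mu_{a,a',b}(dx)\propto x^{a-1}(1-x)^{b-1}\,{}_2F_1(a,b;a+a';x)\,\mathbf 1_{(0,1)}(x)\,dx .$$
Asci, Letac and Piccioni [1] proved that
$$\text{if } X\sim\mu_{a,a',b}\text{ and } W'\sim\beta^{(2)}_{b,a'}\text{ are independent, then }\ \frac1{1+W'X}\sim\mu_{a',a,b}.\tag{1.1}$$
Consequently $\mu_{a,a',b}$ is the law of
$$\cfrac{1}{1+\cfrac{W_1}{1+\cfrac{W_2}{1+\cdots}}},\tag{1.2}$$
where the $W_n$ are independent, with law $\beta^{(2)}_{b,a}$ for odd $n$ and $\beta^{(2)}_{b,a'}$ for even $n$. The case $b=a+a'$, where the law is $\beta^{(1)}_{a,a'}$, goes back to Chamayou and Letac [4]. Longer periods are treated by Letac and Piccioni [10].

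Hassairi, Masmoudi and Regaig [7] defined a distribution $\mu^{(r)}_{a,a',b}$ on $r\times r$ matrices. They gave a meaning to (1.2) by taking $t^{-1}x(t^*)^{-1}$ as the quotient of $x$ by $y$, where $y=tt^*$ is the Cholesky decomposition. They stated that the resulting fraction has law $\mu^{(r)}_{a,a',b}$. This distribution is orthogonally invariant, however, and we shall see that for $r\ge2$ the Cholesky division destroys that invariance. Olkin and Rubin [15] found the same phenomenon for the triangular quotient of two Wishart matrices. We therefore ask: *what is the law of the Cholesky continued fraction?*

We answer this for every $r$ and all $a,a',b>(r-1)/2$. The laws of the convergents tend in total variation to a distribution $\nu^{(r)}_{a,a',b}$, which is obtained as follows. Let $X\sim\mu^{(r)}_{a,a',b}$, and let $Z$ be the integration variable in Euler's formula for its density (see (2.5)). Independently, take $Y\sim\nu^{(r-1)}_{a-1/2,\,a'-1/2,\,b}$ and standard Gaussian $r\times(r-1)$ matrices $G_0,G_1,G_2$. With $e$ denoting the identity, put
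$$\Xi=(X-Z)^{-1/2}G_0\,Y^{1/2}+Z^{-1/2}G_1+(e-Z)^{-1/2}G_2\,(e-Y)^{1/2}.\tag{1.3}$$
Then $\nu^{(r)}_{a,a',b}$ is the law of the matrix of $X$ in the basis obtained by orthonormalizing the columns of $\Xi$ and adding a random unit normal. Our results concern the limit law. We prove almost sure convergence only in a range of parameters (Remark 3.1).

Several ingredients have precedents. The compatibility of triangular multiplication with leading blocks underlies Newman's calculation of Lyapunov exponents [13], and Kołodziejek and Szpojankowski [8] apply it to matrix perpetuities. Barraquand and Ouyang [2] describe infinite stationary measures of matrix polymers by means of auxiliary matrices. Our Proposition 3.2 is a form of the usual duality for linear systems [11, Chapter IX]. Building a solution by induction on the rank is familiar from Whittaker functions [14].

The main difficulty here is to find the law of a complete flag of subspaces. The closest result we know is due to Grabsch [5], for the multichannel Schrödinger equation with white noise. He computes the Lyapunov spectrum from the stationary law of one subspace at a time, and leaves open the law which involves the complete flag. We do not treat his model. For a discrete symplectic model with beta coefficients and $b=a+a'$, we obtain both the complete flag and the spectrum.

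Section 2 explains the loss of invariance, defines $\nu^{(r)}_{a,a',b}$ and gives its density. Section 3 contains the matrix form of (1.1), the resulting characterizations, and the symplectic application.

## 2. Matrix variate Cholesky beta-hypergeometric distribution

Let $\Omega=\Omega_r$ be the cone of real positive definite $r\times r$ matrices, and write $x<y$ when $y-x\in\Omega$. We put $D_r=\{x:0<x<e\}$ and $\rho=(r+1)/2$. The determinant is denoted by $\Delta$, the transpose of $g$ by $g^*$, and $(g^*)^{-1}$ by $g^{-*}$. The leading $k\times k$ block of $x$ is $P_kx$. A law is *$K$-invariant* if it is invariant under conjugation by $K=O(r)$. Throughout,
$$a,a',b>\frac{r-1}2,\qquad a_k=a-\frac{r-k}2,\qquad a'_k=a'-\frac{r-k}2 .$$

Let $\mathcal T_r$ be the group of lower triangular matrices with positive diagonal. For $y\in\Omega$, let $t_y\in\mathcal T_r$ satisfy $y=t_yt_y^*$, and set
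$$\pi(y)(x)=t_yxt_y^*,\qquad \pi^{-1}(y)(x)=t_y^{-1}xt_y^{-*},\qquad \Phi(x,w)=\pi^{-1}\big(e+\pi(x)(w)\big)(e).$$
For $t\in\mathcal T_r$ we have
$$t_{tyt^*}=t\,t_y,\qquad \pi^{-1}(tyt^*)(txt^*)=\pi^{-1}(y)(x).\tag{2.1}$$
It follows that, for $q_0,q_1,w\in\Omega$,
$$\Phi\big(\pi^{-1}(q_1)(q_0),w\big)=\pi^{-1}\big(q_1+\pi(q_0)(w)\big)(q_1).\tag{2.2}$$
Since $P_k(txt^*)=(P_kt)(P_kx)(P_kt)^*$ for $t\in\mathcal T_r$, we also have
$$P_k\Phi(x,w)=\Phi(P_kx,P_kw).\tag{2.3}$$
The map $y\mapsto\pi^{-1}(y)(e)=(t_y^*t_y)^{-1}$ corresponds to inversion in $\mathcal T_r$, and it inverts the eigenvalues. Hence $w\mapsto\Phi(x,w)$ is a diffeomorphism from $\Omega$ onto $D_r$.

For $p,q>(r-1)/2$, the laws $\beta^{(1)}_{p,q}$ on $D_r$ and $\beta^{(2)}_{p,q}$ on $\Omega$ have the densities
$$\frac{\Delta(x)^{p-\rho}\Delta(e-x)^{q-\rho}}{B_\Omega(p,q)}\qquad\text{and}\qquad\frac{\Delta(x)^{p-\rho}\Delta(e+x)^{-p-q}}{B_\Omega(p,q)} .$$
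We use the following standard facts [6, Chapters 3 and 5].

* **(B1)** Let $W\sim\beta^{(2)}_{b,p}$. Then $(e+W)^{-1}\sim\beta^{(1)}_{p,b}$. If $hh^*=x\in\Omega$, then $hWh^*$ has the density
$$B_\Omega(b,p)^{-1}\Delta(x)^{p}\Delta(u)^{b-\rho}\Delta(x+u)^{-b-p},\qquad u\in\Omega.\tag{2.4}$$
* **(B2)** The map $P_k$ sends $\beta^{(1)}_{p,q}$ to $\beta^{(1)}_{p,q}$, and $\beta^{(2)}_{p,q}$ to $\beta^{(2)}_{p,\,q-(r-k)/2}$, in size $k$.
* **(B3)** Let $Z\sim\beta^{(1)}_{p,q}$, and let $S$ be an independent Wishart matrix with shape $p+q$ and scale $e$. Then $E\exp(-\operatorname{tr}\theta S^{1/2}ZS^{1/2})=\Delta(e+\theta)^{-p}$ for $\theta\in\Omega$.

**Proposition 2.1.** *Let $r\ge2$. If $X$ takes its values in $D_r$ and is independent of $W\sim\beta^{(2)}_{b,a}$, then the law of $H=\Phi(X,W)$ is not $K$-invariant.*

**Proof.** By (2.3) and (B2), $H_{11}^{-1}=1+X_{11}W_{11}$ with $W_{11}\sim\beta^{(2)}_{b,a_1}$. Therefore $E(H_{11}^{-a_1})=\infty$.

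The matrix $\pi(X)(W)$ has the same eigenvalues as $W^{1/2}t_X^*t_XW^{1/2}$, which is less than $W$. So the ordered eigenvalues of $H$ dominate those of $(e+W)^{-1}\sim\beta^{(1)}_{a,b}$. The first entry of a $K$-invariant matrix with eigenvalues $\lambda_i$ is distributed as $\sum\lambda_i\theta_i^2$, where $\theta$ is an independent uniform unit vector. If $H$ were $K$-invariant, $H_{11}$ would thus stochastically dominate a real $\beta^{(1)}_{a,b}$ variable. Since $0<a_1<a$, this would give $E(H_{11}^{-a_1})<\infty$. $\square$

In particular, Theorems 2.1, 3.1 and 3.2 of [7] do not hold as stated when $r\ge2$. The proof of Theorem 3.1 there assigns to $y\mapsto\pi^{-1}(y)(e)$ the Jacobian of $y\mapsto y^{-1}$. These Jacobians differ, because $\mathcal T_r$ is not unimodular.

We now attach an auxiliary matrix to the distribution of [7],
$$\mu^{(r)}_{a,a',b}(dx)\propto\Delta(x)^{a-\rho}\Delta(e-x)^{b-\rho}\,{}_2F_1(a,b;a+a';x)\,\mathbf 1_{D_r}(x)\,dx .$$

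**Proposition 2.2.** *There is a probability density on $\{0<z<x<e\}$ of the form*
$$m_{a,a',b}(x,z)\propto\Delta(x)^{-a'}\Delta(e-x)^{b-\rho}\Delta(x-z)^{a'-\rho}\Delta(z)^{a-\rho}\Delta(e-z)^{-b}.\tag{2.5}$$
*Its $x$-marginal is $\mu^{(r)}_{a,a',b}$.*

**Proof.** Euler's formula [12, Theorem 7.4.2] states that, for $x\in D_r$,
$${}_2F_1(a,b;a+a';x)=\int\Delta(e-xy)^{-b}\,\beta^{(1)}_{a,a'}(dy).$$
The substitution $z=x^{1/2}yx^{1/2}$ therefore gives the marginal. It remains to show that the right side of (2.5) is integrable.

Put $s=(e-z)^{1/2}$ and $x=z+sys$, with $y\in D_r$. The integral becomes a constant times
$$\iint\Delta(z+sys)^{-a'}\,\beta^{(1)}_{a,a'}(dz)\,\beta^{(1)}_{a',b}(dy).$$
We have $y\le2sys+2(e-s)y(e-s)$ and $(e-s)y(e-s)\le(e-s)^2\le z$. Thus $y+z\le3(z+sys)$, and it suffices to integrate $\Delta(y+z)^{-a'}$.

The Laplace transform $L_{p,q}$ of $\beta^{(1)}_{p,q}$ is $K$-invariant and decreasing on $\Omega$. By (B3),
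$$\Delta(e+\theta)^{-p}=E\,L_{p,q}(S^{1/2}\theta S^{1/2})=E\,L_{p,q}(\theta^{1/2}S\theta^{1/2})\ge P(S<e)\,L_{p,q}(\theta).$$
Since $\Delta(v)^{-a'}$ is a constant times $\int_\Omega \exp(-\operatorname{tr}\theta v)\Delta(\theta)^{a'-\rho}d\theta$, the integral of $\Delta(y+z)^{-a'}$ is at most a constant times
$$\int_\Omega\Delta(\theta)^{a'-\rho}\Delta(e+\theta)^{-a-a'}d\theta=B_\Omega(a',a)<\infty.\qquad\square$$

Let $q_i$ and $s_i$ be positive semidefinite matrices of sizes $r$ and $k$. A centered Gaussian $r\times k$ matrix $\Xi$ is said to have covariance $\sum q_i\otimes s_i$ if
$$E\exp(\mathrm i\operatorname{tr}\eta^*\Xi)=\exp\Big(-\tfrac12\sum_i\operatorname{tr}(\eta^*q_i\eta s_i)\Big).$$
Then $g\Xi h^*$ has covariance $\sum gq_ig^*\otimes hs_ih^*$. For $q_0,q_1\in\Omega_r$ and $y\in D_k$, we write
$$N(q_1,q_0;y)\quad\text{for the centered Gaussian law with covariance}\quad q_1\otimes y+q_0\otimes(e-y).$$

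**Definition 2.1.** The *Cholesky beta-hypergeometric distribution* $\nu^{(r)}_{a,a',b}$ is defined by induction on $r$. We set $\nu^{(1)}_{a,a',b}=\mu^{(1)}_{a,a',b}$. For $r\ge2$, take independent $(X,Z)\sim m_{a,a',b}$ and $Y\sim\nu^{(r-1)}_{a-1/2,\,a'-1/2,\,b}$. Given these, let
$$\Xi\sim N\big((X-Z)^{-1}+Z^{-1},\ Z^{-1}+(e-Z)^{-1};\ Y\big),\tag{2.6}$$
as in (1.3). Let $\kappa\in K$ have as its first $r-1$ columns the Gram–Schmidt orthonormalization of the columns of $\Xi$. Its last column is chosen between the two possibilities by a fair coin. Then $\nu^{(r)}_{a,a',b}$ is the law of $\kappa^*X\kappa$.

**Proposition 2.3.** *Let $r\ge2$, and let $\varphi_{x,z,y}$ be the density of (2.6) given $(X,Z,Y)=(x,z,y)$. Then $\nu^{(r)}_{a,a',b}$ has the density*
$$c_r\iiint m_{a,a',b}(x,z)\,\varphi_{x,z,y}(\tau)\prod_{i=1}^{r-1}\tau_{ii}^{\,r-i}\ d\tau\,dz\ \nu^{(r-1)}_{a-1/2,\,a'-1/2,\,b}(dy).$$
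*Here $c_r=\prod_{j=2}^r2\pi^{j/2}/\Gamma(j/2)$, and $\tau$ runs over the upper triangular $r\times(r-1)$ matrices with positive diagonal. For $r=2$ the density is*
$$\iint m_{a,a',b}(x,z)\,\frac{\Delta(\Sigma)^{1/2}}{\Sigma_{22}}\,dz\ \mu^{(1)}_{a-1/2,\,a'-1/2,\,b}(dy),\qquad \Sigma=y(x-z)^{-1}+z^{-1}+(1-y)(e-z)^{-1}.$$

**Proof.** Let $d\kappa$ be the Haar probability of $K$. Lebesgue measure on $r\times(r-1)$ matrices is the image of $c_r\prod\tau_{ii}^{r-i}\,d\tau\,d\kappa$ under $(\kappa,\tau)\mapsto\kappa\tau$ [12, Theorems 2.1.13 and 2.1.15]. The measure $d\kappa$ gives equal weight to the two possible last columns. Now $\varphi_{x,z,y}(\kappa\tau)=\varphi_{\kappa^*x\kappa,\,\kappa^*z\kappa,\,y}(\tau)$, and $m_{a,a',b}$ is invariant under simultaneous conjugation. Taking $\kappa^*x\kappa$ and $\kappa^*z\kappa$ as new variables gives the first formula. For $r=2$, the integral in $\tau$, multiplied by $c_2$, equals $\Delta(\Sigma)^{-1/2}/(\Sigma^{-1})_{11}=\Delta(\Sigma)^{1/2}/\Sigma_{22}$. $\square$

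## 3. Characterizations of the Cholesky beta-hypergeometric distributions

Our main result is the matrix form of (1.1).

**Theorem 3.1.** *Let $r\ge1$ and $a,a',b>(r-1)/2$. If $X\sim\nu^{(r)}_{a,a',b}$ and $W\sim\beta^{(2)}_{b,a'}$ are independent, then*
$$\pi^{-1}\big(e+\pi(X)(W)\big)(e)\sim\nu^{(r)}_{a',a,b}.$$

By (2.2), iterating $\Phi$ produces the quotients of consecutive terms of the recursion $q_{n+1}=q_n+\pi(q_{n-1})(W_n)$. The proof uses two properties of this recursion. The first is that, on writing $q_n=A_n+A_{n+1}$, inversion of the $A_n$ reverses time.

A function or a measure on $\Omega^j$ is called *invariant* if it is unchanged by all simultaneous congruences $v=(v_i)\mapsto g^*vg=(g^*v_ig)$, with $g\in GL_r(\mathbb R)$.

**Proposition 3.1.** *Let $(X,Z)\sim m_{a,a',b}$ and $W\sim\beta^{(2)}_{b,a'}$ be independent, and put*
$$A_0=X-Z,\qquad A_1=Z,\qquad A_2=e-Z,\qquad A_3=Z+\pi(X)(W).$$
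*Let $(X',Z')\sim m_{a',a,b}$. For nonnegative measurable invariant functions $F$ on $\Omega^4$ and $H$ on $\Omega^3$,*
$$E\,F(A_0,A_1,A_2,A_3)=E\,F(A_3^{-1},A_2^{-1},A_1^{-1},A_0^{-1}),\tag{3.1}$$
$$E\,H(A_2^{-1},A_1^{-1},A_0^{-1})=E\,H(X'-Z',Z',e-Z').\tag{3.2}$$

**Proof.** The measure $d^*u=\Delta(u)^{-\rho}du$ on $\Omega$ is preserved by congruences and by inversion. Let $dg$ be the Haar measure of $GL_r(\mathbb R)$ whose image under $g\mapsto g^*g$ is $d^*u$. It is bi-invariant, and it is preserved by inversion and transposition.

Call a function $\chi\ge0$ on $\Omega^j$ a *cutoff* if $\int\chi(g^*vg)\,dg=1$ for every $v$. Let $\sigma$ be an invariant $\sigma$-finite measure, $F\ge0$ an invariant function, and $\chi,\chi'$ two cutoffs. Tonelli's theorem gives
$$\int F\chi\,d\sigma=\iint F(v)\chi(v)\chi'(g^*vg)\,d\sigma\,dg=\iint F(v)\chi(g^{-*}vg^{-1})\chi'(v)\,d\sigma\,dg=\int F\chi'\,d\sigma .$$
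Denote the common value by $\langle\sigma,F\rangle$. Let $J$ reverse the order of a tuple and invert each entry. If $\chi$ is a cutoff, then so is $\chi\circ J$. Writing $J\sigma$ for the image measure, we obtain
$$\langle\sigma,F\circ J\rangle=\langle J\sigma,F\rangle.\tag{3.3}$$

Define invariant measures $\sigma_{a,a'}$ on $\{v_0<v_2\}\subset\Omega^3$ and $\hat\sigma$ on $\{v_0<v_2,\ v_1<v_3\}\subset\Omega^4$ by the following densities with respect to $\prod d^*v_i$:
$$\sigma_{a,a'}:\quad \Delta(e+v_0^{-1}v_1)^{-a'}\,\Delta(e+v_1^{-1}v_2)^{-a}\,\Delta(e-v_2^{-1}v_0)^{b-\rho},$$
$$\hat\sigma:\quad \Delta(e+v_1^{-1}v_2)^{-a}\,\big[\Delta(e-v_2^{-1}v_0)\Delta(e-v_3^{-1}v_1)\big]^{b-\rho}\,\frac{\Delta(v_0^{-1}v_3)^{b}}{\Delta(e+v_0^{-1}v_3)^{a'+b}} .$$
On tuples indexed by $0,\dots,n$, the map $J$ replaces $v_i^{-1}v_j$ by a matrix similar to $v_{n-j}^{-1}v_{n-i}$. Hence
$$J\sigma_{a,a'}=\sigma_{a',a},\qquad J\hat\sigma=\hat\sigma.\tag{3.4}$$

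Now use the cutoff $\chi_0(v_1+v_2)$, where $\chi_0\ge0$ and $\int\chi_0\,d^*u=1$. Put $q=v_1+v_2$ and
$$(v_0,v_1,v_2,v_3)=q^{1/2}\,(x-z,\ z,\ e-z,\ z+u)\,q^{1/2}.$$
Then
$$\prod_{i=0}^3d^*v_i=\big[\Delta(x-z)\Delta(z)\Delta(e-z)\Delta(z+u)\big]^{-\rho}\,d^*q\,dx\,dz\,du,$$
and similarly for three factors. Up to constants, $\sigma_{a,a'}$ becomes $m_{a,a',b}(x,z)\,d^*q\,dx\,dz$, and $\hat\sigma$ becomes
$$m_{a,a',b}(x,z)\,\Delta(x)^{a'}\Delta(u)^{b-\rho}\Delta(x+u)^{-a'-b}\,d^*q\,dx\,dz\,du .$$
By (2.4) and Proposition 2.2, the two sides of (3.1) are $\langle\hat\sigma,F\rangle/\langle\hat\sigma,1\rangle$ and $\langle\hat\sigma,F\circ J\rangle/\langle\hat\sigma,1\rangle$. The two sides of (3.2) are $\langle\sigma_{a,a'},H\circ J\rangle/\langle\sigma_{a,a'},1\rangle$ and $\langle\sigma_{a',a},H\rangle/\langle\sigma_{a',a},1\rangle$. Both identities now follow from (3.3) and (3.4). $\square$

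The second property moves one step of the recursion from the rows of a Gaussian matrix to its columns.

**Proposition 3.2.** *Let $1\le k\le r$, $q_0,q_1\in\Omega_r$ and $y\in D_k$. Let $W$ be a $K$-invariant random element of $\Omega_r$, and put $Y^+=\Phi(y,P_kW)$. Suppose that, given $W$,*
$$\Xi\sim N\big(q_1+\pi(q_0)(W),\ q_1;\ y\big),\qquad \Xi^+\sim N(q_1,q_0;Y^+).$$
*Then $\Xi$ and $\Xi^+\,t_{Y^+}^{-*}$ have the same unconditional law.*

**Proof.** The matrix $t=t_{Y^+}^{-1}$ satisfies $tY^+t^*=e$ and $tt^*=e+\pi(y)(P_kW)$. The conditional covariances of $\Xi$ and $\Xi^+t^*$ are therefore
$$q_1\otimes e+\pi(q_0)(W)\otimes y\qquad\text{and}\qquad q_1\otimes e+q_0\otimes\pi(y)(P_kW).$$
Fix an $r\times k$ matrix $\eta$ and put $h=t_{q_0}^*\eta\,t_y$. Apart from a common factor, the two characteristic functions at $\eta$ are
$$E\exp\big(-\tfrac12\operatorname{tr}(Whh^*)\big)\qquad\text{and}\qquad E\exp\big(-\tfrac12\operatorname{tr}((P_kW)h^*h)\big).$$
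They are equal because $hh^*$ is orthogonally conjugate to the block diagonal matrix $\operatorname{diag}(h^*h,0)$. $\square$

**Proof of Theorem 3.1.** We use induction on $r$. The case $r=1$ is (1.1). Let $r\ge2$, let $f\ge0$ be a bounded measurable function on $\Omega$, and put $\Pi f(x)=E\,f(\Phi(x,W))$.

Let $\xi$ be an $r\times(r-1)$ matrix of full rank. Choose a vector $v$ outside its range, and put $g_\pm=(\xi,\pm v)$. For $q_0,q_1\in\Omega$, define
$$\bar f(q_1,q_0,\xi)=\frac12\sum_\pm f\big(\pi^{-1}(g_\pm^*q_1g_\pm)(g_\pm^*q_0g_\pm)\big).$$
Another choice of $v$ multiplies $g_\pm$ on the right by upper triangular matrices with positive diagonal, and possibly exchanges them. By (2.1), $\bar f$ does not depend on $v$, and
$$\bar f(h^*q_1h,\ h^*q_0h,\ h^{-1}\xi t^*)=\bar f(q_1,q_0,\xi)\qquad(h\in GL_r(\mathbb R),\ t\in\mathcal T_{r-1}).\tag{3.5}$$
By (B1), $\pi(g^*q_0g)(W)\sim g^*\pi(q_0)(W)g$. Hence (2.2) gives
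$$\overline{\Pi f}(q_1,q_0,\xi)=E\,\bar f\big(q_1+\pi(q_0)(W),\ q_1,\ \xi\big).\tag{3.6}$$

From now on, $X,Z,Y,\Xi$ are as in Definition 2.1 and are independent of $W$, and $A_0,\dots,A_3$ are as in Proposition 3.1. If $g=\kappa t^*$ with $\kappa\in K$ and $t\in\mathcal T_r$, then $\pi^{-1}(g^*g)(g^*Xg)=\kappa^*X\kappa$. Thus
$$\int f\,d\nu^{(r)}_{a,a',b}=E\,\bar f(e,X,\Xi).\tag{3.7}$$
Define
$$F(v_0,v_1,v_2,v_3)=E\int\bar f(v_2+v_3,\ v_1+v_2,\ \xi)\ N(v_0^{-1}+v_1^{-1},\ v_1^{-1}+v_2^{-1};\ Y)(d\xi).$$
This function is invariant by (3.5). By (3.6) and (3.7), $\int\Pi f\,d\nu^{(r)}_{a,a',b}=E\,F(A_0,A_1,A_2,A_3)$. We apply (3.1), noting that $A_2+A_3=e+\pi(X)(W)$ and $A_1+A_2=e$. This yields
$$\int\Pi f\,d\nu^{(r)}_{a,a',b}=E\int\bar f(A_1^{-1}+A_0^{-1},\ A_2^{-1}+A_1^{-1},\ \xi)\ N\big(e+\pi(X)(W),\ e;\ Y\big)(d\xi).$$

The matrix $W$ now occurs only in the Gaussian law. Condition on $(X,Z,Y)$ and apply Proposition 3.2 with $q_1=e$, $q_0=X$ and $k=r-1$. The triangular factor disappears by (3.5). So the Gaussian law may be replaced by
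$$N(e,X;Y^+)=N(A_2+A_1,\ A_1+A_0;\ Y^+),\qquad Y^+=\Phi(Y,P_{r-1}W).$$
The matrix $Y^+$ is independent of $(X,Z)$. By (B2) and the induction hypothesis, its law is $\nu^{(r-1)}_{a'-1/2,\,a-1/2,\,b}$. We have obtained
$$\int\Pi f\,d\nu^{(r)}_{a,a',b}=E\,H(A_2^{-1},A_1^{-1},A_0^{-1}),$$
where $H$ is the invariant function
$$H(v_0,v_1,v_2)=E\int\bar f(v_1+v_2,\ v_0+v_1,\ \xi)\ N(v_0^{-1}+v_1^{-1},\ v_1^{-1}+v_2^{-1};\ Y^+)(d\xi).$$
By (3.2), the last expectation equals $E\,H(X'-Z',Z',e-Z')$. By (3.7) with $a$ and $a'$ exchanged, this is $\int f\,d\nu^{(r)}_{a',a,b}$. $\square$

We turn to the continued fraction. Let $W_1,W_2,\dots$ be independent matrices, with law $\beta^{(2)}_{b,a}$ for odd indices and $\beta^{(2)}_{b,a'}$ for even indices. Put
$$C_n(x)=\Phi\big(\cdots\Phi(\Phi(x,W_n),W_{n-1})\cdots,W_1\big).$$
Since $\pi^{-1}(y)(w)=\pi(\pi^{-1}(y)(e))(w)$, the matrices $C_n(e)$ are the convergents of (1.2) for the Cholesky division.

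**Theorem 3.2.** *Let $r\ge1$ and $a,a',b>(r-1)/2$.*

1. *Let $X$ take its values in $\Omega$ and be independent of $(W_1,W_2)$. Then $X\sim\Phi(\Phi(X,W_2),W_1)$ if and only if $X\sim\nu^{(r)}_{a,a',b}$. Likewise, $X\sim\Phi(X,W_1)$ if and only if $X\sim\nu^{(r)}_{a,a,b}$.*
2. *For every $x\in\Omega$, the law of $C_n(x)$ converges to $\nu^{(r)}_{a,a',b}$ in total variation.*
3. *If $X\sim\nu^{(r)}_{a,a',b}$ and $1\le k\le r$, then $P_kX\sim\nu^{(k)}_{a_k,a'_k,b}$. In particular, the eigenvalues of $P_kX$ are distributed as under $\mu^{(k)}_{a_k,a'_k,b}$.*
4. *For $r\ge2$, the law $\nu^{(r)}_{a,a',b}$ is not $K$-invariant, and so it is not a beta-hypergeometric distribution.*

**Proof.** We use Doob's theorem in the following form [9]. Suppose that a Markov kernel $Q$ on a Polish space has an invariant probability, and that the measures $Q(x,\cdot)$ are mutually equivalent. Then $Q^n(x,\cdot)$ converges to that probability in total variation for every $x$. In particular, the invariant probability is unique.

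Let $Q(x,\cdot)$ be the law of $C_2(x)$. It is equivalent to Lebesgue measure on $D_r$, because each $\Phi(x,\cdot)$ is a diffeomorphism onto $D_r$. Two applications of Theorem 3.1 show that $\nu^{(r)}_{a,a',b}$ is invariant. This proves the first equivalence in 1. The second follows in the same way from the kernel of $C_1$.

The matrix $C_{2n}(x)$ has law $Q^n(x,\cdot)$, and $C_{2n+1}(x)=C_{2n}(\Phi(x,W_{2n+1}))$. Assertion 2 follows, by dominated convergence in the odd case.

By (2.3) and (B2), $P_kX$ solves the first equation of 1 in size $k$, with parameters $(a_k,a_k',b)$. This gives the law in 3, and the statement about eigenvalues follows from Definition 2.1. Finally, 4 follows from Theorem 3.1 and Proposition 2.1. $\square$

**Remark 3.1.** The sequence $C_n(e)$ converges almost surely if $a,a'>\rho$ and $(a-\rho)(a'-\rho)>2r^2b^2$.

Indeed, in terms of Cholesky factors, $\Phi(\cdot,w)$ is the map $\tau\mapsto t^{-1}$, where $tt^*=e+\tau w\tau^*$. It preserves the convex set of lower triangular matrices of operator norm at most $1$. Along a segment in this set, $L=t^{-1}\dot t$ is lower triangular, and
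$$L+L^*=t^{-1}(\dot\tau w\tau^*+\tau w\dot\tau^*)t^{-*}.$$
In Hilbert–Schmidt norm we have $\|L\|\le\|L+L^*\|/\sqrt2$, and the derivative of $t^{-1}$ is $-Lt^{-1}$. So the map has Lipschitz constant at most $\sqrt2\operatorname{tr}w$. Since $E\operatorname{tr}W_1=rb/(a-\rho)$ and $E\operatorname{tr}W_2=rb/(a'-\rho)$, the expected distances between the factors of successive convergents are bounded by a convergent geometric series. We make no claim about almost sure convergence for other parameters.

The new laws also occur in a problem which involves no Cholesky division. For $g\in GL_r(\mathbb R)$, $x\in D_r$ and an $r\times k$ matrix $\zeta$, put
$$R(g)=\begin{pmatrix}g^{-*}&g^{-*}\\ g&0\end{pmatrix},\qquad \Lambda(x,\zeta)=\begin{pmatrix}x^{1/2}\zeta\\ x^{-1/2}(e-x)\zeta\end{pmatrix}.$$
The matrix $R(g)$ changes the sign of the standard symplectic form of $\mathbb R^{2r}$. The columns of $\Lambda(x,\zeta)$ lie in the Lagrangian graph of $x^{-1}-e$. The action of $R(g)$ on these graphs is the continued fraction step $x\mapsto x^+=(e+gxg^*)^{-1}$. More precisely, if $gx^{1/2}=u^{1/2}O$ with $u\in\Omega$ and $O\in K$, then
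$$R(g)\Lambda(x,\zeta)=\Lambda\big(x^+,(e-x^+)^{-1/2}O\zeta\big),\qquad x^+=(e+u)^{-1}.\tag{3.8}$$

Let $g=\kappa_1W_1^{1/2}$ and $g'=\kappa_2W_2^{1/2}$, where $\kappa_1,\kappa_2$ are uniform on $K$ and all four matrices are independent. Then $M=R(g)R(g')$ is symplectic. Let $\gamma_1\ge\dots\ge\gamma_r$ be the first $r$ Lyapunov exponents of a product of independent copies of $M$. The remaining exponents are their negatives.

**Theorem 3.3.** *Let $a,a'>(r-1)/2$, $b=a+a'$ and $1\le k\le r$. Take $X\sim\beta^{(1)}_{a,a'}$ in size $r$ and an independent $Y\sim\nu^{(k)}_{a_k,a_k',b}$. Given these, let $\zeta\sim N((e-X)^{-1},e;Y)$. Let $E_j$ be the span of the first $j$ columns of $\Lambda=\Lambda(X,\zeta)$.*

1. *If $M$ is independent of $\Lambda$, then $(ME_1,\dots,ME_k)\sim(E_1,\dots,E_k)$. For $k=r$, this is a stationary law on complete isotropic flags.*
2. *We have*
$$\gamma_1+\dots+\gamma_k=-\frac12\int_{D_k}\log\Delta(y)\,\big(\mu^{(k)}_{a_k,a'_k,b}+\mu^{(k)}_{a'_k,a_k,b}\big)(dy).\tag{3.9}$$

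**Proof.** 1) Let $(\Lambda',Y')$ be defined as $(\Lambda,Y)$, with $a$ and $a'$ exchanged. We claim that
$$R(g')\Lambda\sim\Lambda'\,t_{Y'}^{-*}.\tag{3.10}$$

The law of $g'$ is proportional to $\Delta(hh^*)^b\Delta(e+hh^*)^{-a'-b}\,dh$, where $dh$ is Haar measure. Write $g'X^{1/2}=U^{1/2}O$ and $\tilde X=OXO^*$. Given $(X,\zeta)$, the pair $(U,O)$ has a density proportional to
$$\Delta(\tilde X^{-1}U)^b\,\Delta(e+\tilde X^{-1}U)^{-a'-b}$$
with respect to $d^*U\,dO$, with a constant that does not depend on $X$. The law of $(X,\zeta)$ is invariant under $(x,\zeta)\mapsto(\kappa x\kappa^*,\kappa\zeta)$ for $\kappa\in K$. Changing variables for each fixed $O$ and using (2.4), we get
$$(\tilde X,O\zeta,U)\sim\big(X,\zeta,\pi(X)(W)\big),$$
where $W\sim\beta^{(2)}_{b,a'}$ is independent of $(X,Y,\zeta)$. By (3.8),
$$R(g')\Lambda\sim\Lambda\big(X^+,(e-X^+)^{-1/2}\zeta\big),\qquad X^+=\big(e+\pi(X)(W)\big)^{-1}.$$

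Since $b=a+a'$, the density of $(X,X^+)$ is proportional to
$$\big[\Delta(x)\Delta(e-x^+)\big]^{b-\rho}\,\big[\Delta(e-x)\Delta(x^+)\big]^{a'-\rho}\,\Delta\big(e-x^+(e-x)\big)^{-a'-b}.$$
It is unchanged by $(x,x^+)\mapsto(e-x^+,e-x)$. Hence $X^+\sim\beta^{(1)}_{a',a}$. Moreover, given $(X^+,Y)$, the matrix $(e-X)^{-1}$ is distributed as $e+\pi(e-X^+)(\tilde W)$, with an independent $\tilde W\sim\beta^{(2)}_{b,a'}$.

Apply Proposition 3.2 with $q_1=e$ and $q_0=e-X^+$. It allows us to replace $\zeta$ by $\Xi^+t_{Y^+}^{-*}$, where $Y^+=\Phi(Y,P_k\tilde W)$ and, conditionally, $\Xi^+\sim N(e,e-X^+;Y^+)$. The matrix $Y^+$ is independent of $X^+$, and it has the law of $Y'$ by Theorem 3.1. Finally, $(e-X^+)^{-1/2}\Xi^+$ has conditional law $N((e-X^+)^{-1},e;Y^+)$. This proves (3.10).

Right multiplication by an invertible upper triangular matrix does not change the flag. So (3.10) and its counterpart for $R(g)\Lambda'$ prove 1.

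2) Put $|\Lambda|=\Delta(\Lambda^*\Lambda)^{1/2}$. We first check that $\log|\Lambda|$ is integrable. We have
$$\tfrac12\zeta^*\zeta\le\Lambda^*\Lambda\le\Delta(X)^{-1}\zeta^*\zeta .$$
The conditional covariance of $\zeta$ is $e\otimes e+X(e-X)^{-1}\otimes Y$, which is at most $\Delta(e-X)^{-1}$ times the identity. This controls $\log^+|\Lambda|$. Also, $\zeta$ is distributed as the sum of a standard Gaussian matrix and an independent matrix. The distance from each column to the span of the previous ones is therefore at least $|G+c|$, where $G$ is standard normal and $c$ is independent of $G$. The product of these distances is $\Delta(\zeta^*\zeta)^{1/2}$, so this controls $\log^-|\Lambda|$. The logarithms of the norms of $R(g)^{\pm1}$ and $R(g')^{\pm1}$ are integrable as well.

By (3.10),
$$E\log\frac{|R(g')\Lambda|}{|\Lambda|}=E\log|\Lambda'|-E\log|\Lambda|-\frac12E\log\Delta(Y').$$
The ratio on the left depends on $\Lambda$ only through $E_k$. Adding the identity with $a$ and $a'$ exchanged, we find that $E\log(|M\Lambda|/|\Lambda|)$ equals the right side $\ell$ of (3.9).

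Let $S_n=M_n\cdots M_1$, where the $M_i$ are independent copies of $M$, independent of $\Lambda$. By 1 and Birkhoff's theorem, $n^{-1}\log(|S_n\Lambda|/|\Lambda|)$ converges almost surely to a variable with mean $\ell$. By the Furstenberg–Kesten theorem [3], $n^{-1}\log\|\wedge^kS_n\|\to\gamma_1+\dots+\gamma_k$ almost surely. It remains to see that the difference of the two logarithms is tight.

By the Cartan decomposition of the symplectic group [3, Part A, Chapter IV], the first $k$ right singular vectors of $S_n$ can be chosen to form an isotropic orthonormal frame $B$. Then
$$\frac{|\Delta(B^*\Lambda)|}{|\Lambda|}\,\|\wedge^kS_n\|\le\frac{|S_n\Lambda|}{|\Lambda|}\le\|\wedge^kS_n\| .$$
Write $\Lambda=\binom{p}{up}$. The pair $(u,p)$ has a density, and for fixed $B$ the determinant $\Delta(B^*\Lambda)$ is a polynomial in $(u,p)$. This polynomial is not zero, since frames $\binom{p}{up}$ with $u$ symmetric are dense among isotropic frames and $\Delta(B^*B)=1$.

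Thus $P(|\Delta(B^*\Lambda)|\le\varepsilon|\Lambda|)$ decreases to $0$ as $\varepsilon\downarrow0$. This probability is an upper semicontinuous function of $B$ on a compact set, so the convergence is uniform in $B$. Conditioning on $S_n$ gives the required tightness. $\square$

**Remark 3.2.** When $b=a+a'$, Euler's transformation shows that $\mu^{(1)}_{a_1,a_1',b}$ has a density proportional to
$$y^{a_1-1}(1-y)^{a'_1-1}\,{}_2F_1(a_1',1-r;a_1+a_1';y).$$
The last factor is a polynomial, so $\gamma_1$ has a finite expression in terms of the digamma function $\psi$. For $r=2$, with $\alpha=a-\frac12$ and $\alpha'=a'-\frac12$, formula (3.9) gives
$$\gamma_1=\psi(\alpha+\alpha')-\frac{\psi(\alpha)+\psi(\alpha')}2+\frac{\alpha^2+\alpha'^2}{2(\alpha+\alpha')(\alpha^2+\alpha\alpha'+\alpha'^2)} .$$
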